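# Solving Discounted MDPs in Õ(nnz(P) + |S||A|/(1−γ)) Time via Optimistic Dyadic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in reinforcement learning is to compute an $\epsilon$-optimal policy of a Markov decision process (MDP) with $m$ state-action pairs, transition matrix $P$ and effective horizon $H=1/(1-\gamma)$. Variance-reduced value iteration does so by running many cheap sampled updates between a few accurate Bellman evaluations. In the best known method of this kind, the sampled updates cost $\tilde{\mathcal O}(mH^2)$. This overhead has kept nearly linear time out of reach unless the rows of $P$ have about $H^2$ nonzero entries. It has also kept model-free methods from being sample-optimal when $\epsilon\gg\sqrt H$. We reduce the overhead to $\tilde{\mathcal O}(mH)$. When $P$ is given, our algorithm solves the MDP to high precision in $\tilde{\mathcal O}(\mathrm{nnz}(P)+mH)$ time. With a generative model, it uses $\tilde{\mathcal O}(mH^3/\epsilon^2)$ samples and time and $\mathcal O(m\log(2H))$ memory for every $\epsilon\in(0,H)$. Up to logarithmic factors, this closes both the gap between time and sample complexity and the gap between model-free and model-based methods. As a consequence, we obtain sample-optimal federated protocols, for discounted and average rewards, in which each agent sends only polylogarithmically many messages.

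## 1 Introduction

1) **Background and Motivation:** Value iteration solves a discounted MDP with $\tilde{\mathcal O}(H)$ products between the transition matrix $P$ and a value vector. Each product costs $\mathrm{nnz}(P)$, the number of nonzero entries of $P$. The total is $\tilde{\mathcal O}(mH)$ for deterministic transitions, but it is much larger when each state-action pair has many successors.

Variance reduction avoids most of these products [17, 18]. One computes $PV_0$ accurately at a reference vector $V_0$ and then uses sampled transitions to track $P(V_t-V_0)$. Sidford et al. obtained a tracking cost of $\tilde{\mathcal O}(mH^3)$, which Jin et al. [10] lowered to $\tilde{\mathcal O}(mH^2)$.

The same cost appears when $P$ is accessible only through a generative model. The minimax sample complexity there is $\tilde\Theta(mH^3/\epsilon^2)$ [3]. Solving a stored empirical model attains it over the whole range of $\epsilon$ [13]. Methods with $\tilde{\mathcal O}(m)$ memory, and methods whose running time is nearly linear in the sample size, are known to attain it only for $\epsilon=\mathcal O(\sqrt H)$. This range excludes the natural goal of finding a policy whose loss is one percent of the value range. Two questions have therefore remained open:

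1. *Can every explicitly given MDP be solved in $\tilde{\mathcal O}(\mathrm{nnz}(P)+mH)$ time, the cost of reading it plus the cost of value iteration on a deterministic MDP?*
2. *Can the minimax sample complexity be attained at every accuracy, in nearly linear time and with $\tilde{\mathcal O}(m)$ memory?*

We answer both questions affirmatively with one algorithm.

2) **Technical Challenges:** A budget of $\tilde{\mathcal O}(mH)$ allows, on average, polylogarithmically many samples per pair and iteration. This raises three difficulties.

- *Large pointwise errors:* If the Bellman residual is $\eta$, the iterates may move by $H\eta$. With $H$ samples, the error in tracking this movement can be $\sqrt H\eta$. An argument that needs every error to be below $\eta$ thus requires about $H^2$ samples.
- *Variance of the increments:* The usual total-variance bound concerns the value function of a policy. We need such a bound for differences of noisy iterates, along actions that were selected using the same noise.
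- *Policy extraction:* The greedy policy of an accurate value vector can lose a factor of $H$. The standard remedy relies on underestimates, whereas our control of the increments relies on overestimates.

3) **Main Results and Contribution:** Our algorithm estimates the increments of truncated value iteration on dyadic time intervals, and it always overestimates. We show that the resulting overestimate of the residual at $V_t$, wherever it is positive, is an *underestimate* of the residual at a nearby, explicitly computable vector $W_t$. This fact resolves all three difficulties and yields the following results.

- An explicitly given MDP can be solved in $\tilde{\mathcal O}(\mathrm{nnz}(P)+mH)$ time, using $\lceil\log_2(H/\epsilon)\rceil$ exact products with $P$ (Theorem 1).
- With a generative model, $\tilde{\mathcal O}(mH^3/\epsilon^2)$ samples and time and $\mathcal O(m\log(2H))$ memory suffice for all $\epsilon\in(0,H)$ (Theorem 2).
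- The samples can be divided among $M$ agents with linear speedup and $\tilde{\mathcal O}(1)$ messages per agent. This holds for both discounted and average rewards (Corollaries 1 and 2).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 describes the algorithm. Section 5 states its guarantees and compares them with known bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Related work

**1) Planning with an explicit model:** Sidford et al. [17, 18] solve discounted MDPs in $\tilde{\mathcal O}(\mathrm{nnz}(P)+mH^3)$ time. Jin et al. [10] reach $\tilde{\mathcal O}(\mathrm{nnz}(P)+mH^2)$ by limiting how far a coordinate can move in one iteration. Combining that solver with a reduction to shorter horizons [11] gives $\tilde{\mathcal O}(\mathrm{nnz}(P)+\sqrt{\mathrm{nnz}(P)\,m}\,H)$. Operator splitting [15] also saves exact products, but it needs repeated planning in an approximate model. Interior-point methods [5, 12] depend only logarithmically on $H$, at the price of additional polynomial factors in the number of states.

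**2) Learning with a generative model:** Azar et al. [3] identified the minimax rate. Model-based methods were shown to attain it for policies when $\epsilon\le\sqrt H$ [1], and later when $\epsilon\le H$ [13]. Model-free methods were shown to attain it when $\epsilon\le1$ [17, 20], and later when $\epsilon=\mathcal O(\sqrt H)$ [10]. For average reward with bias span $\Sigma$, the minimax rate is $\tilde\Theta(m\Sigma/\epsilon^2)$ [21, 23]. Federated algorithms were given by Salgia and Chi [16] for discounted rewards and by Jiao et al. [9] for average rewards.

**3) Techniques that we use:** The epoch structure and the monotone policy certificate come from [17, 18], and truncation comes from [10]. Dyadic partial sums are the binary-tree mechanism of [7, 8]. Multiscale variance reduction has been used in optimization [2, 22]. Variance-dependent optimism is standard in exploration [4], and our estimator uses an exponential-moment argument in the style of Catoni [6]. Inequality (9) is a pointwise form of the total-variance argument in [3]. Corollary 2 uses the reduction to discounting of [21, 23] and a search over horizons as in [24]. The new steps are the use of optimism to bound the residual of every iterate and the comparison in Lemma 3.

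## 3 Planning and learning in Markov decision processes

Inequalities and squares of vectors are taken entrywise, and scalars are identified with constant vectors. We write $\mathrm{sp}(f)=\max f-\min f$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $m$, $H$, $H/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

### 3.1 System Model

**Definition 1** (Discounted MDP). A discounted MDP consists of a finite state set $\mathcal S$, nonempty finite action sets $\mathcal A_s$, transition distributions $P(\cdot|s,a)$, rewards $r(s,a)$ and a discount factor $\gamma\in(0,1)$. We put $m=\sum_s|\mathcal A_s|$ and $H=1/(1-\gamma)$.

A deterministic stationary policy $\pi$ has reward vector $r_\pi$, transition matrix $P_\pi$ and value $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The optimal value is $V^*=\max_\pi V^\pi$. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$.

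For $f\in\mathbb R^{\mathcal S}$, we define three tables indexed by state-action pairs:
$$
\mathcal Lf(s,a)=\gamma\sum_{s'}P(s'|s,a)f(s')-f(s),\qquad R(f)=r+\mathcal Lf,
$$
$$
\Gamma(f)(s,a)=\gamma\sum_{s'}P(s'|s,a)\big(f(s')-f(s)\big)^2 .
$$
We call $R(f)$ the *residual table* of $f$. The map $\mathcal L$ is linear, and $R(f-g)=R(f)+g/H$ for every scalar $g$. Since $V^\pi-f=(I-\gamma P_\pi)^{-1}R(f)_\pi$, every scalar $\beta$ satisfies
$$
R(f)\le\beta\ \Rightarrow\ V^*\le f+H\beta,\qquad R(f)_\pi\ge-\beta\ \Rightarrow\ V^\pi\ge f-H\beta. \tag{1}
$$

### 3.2 Technical Assumptions

**Assumption 1.** The rewards are known and lie in $[0,1]$.

**Assumption 2.** The transitions are available in one of two ways. In the *explicit model*, the nonzero entries of $P$ are given. In the *generative model*, an independent sample from any chosen $P(\cdot|s,a)$ can be drawn in unit time.

**Assumption 3.** An arithmetic operation or a uniform random draw takes unit time. Memory and communication are counted in real numbers.

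These are the usual conventions for this problem [10, 17, 18]. In the explicit model, alias tables can be built in $\mathcal O(\mathrm{nnz}(P))$ time, after which each sample takes $\mathcal O(1)$ time [19]. No mixing or connectivity condition is imposed.

## 4 Optimistic Dyadic Value Iteration

Algorithm 1 runs $K=\lceil\log_2(H/\epsilon)\rceil$ epochs. Each epoch computes one accurate reference table and then takes $T$ cheap steps, where $T=2^L$ is the power of two with $2H\le T<4H$. The remaining parameters are
$$
c=\frac1{416},\qquad \iota=\ln\frac{4mTK}{\delta},\qquad \ell=\Big\lceil\frac{L^2\iota}{c^2}\Big\rceil,\qquad \iota_k=\ln\frac{4m2^{K-k}}{\delta}.
$$

The algorithm overestimates $\mathcal Lf$ as follows. For each pair $(s,a)$, it draws $n$ fresh successors $s'_1,\dots,s'_n$, puts $X_i=f(s'_i)-f(s)$, and computes
$$
\mathrm{Est}(f;\lambda,\xi,n)(s,a)=\frac\gamma n\sum_{i=1}^n\big(X_i+\lambda X_i^2\big)+\xi-(1-\gamma)f(s).
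$$
Only a running sum is stored for each pair.

This estimator is applied to increments over dyadic intervals. For $t\ge1$, let $w(t)$ be the largest power of two dividing $t$. Within an epoch, define
$$
D_t=V_t-V_{t-w(t)},\qquad \mathcal D_0=\emptyset,\qquad \mathcal D_t=\{t\}\cup\mathcal D_{t-w(t)}.
$$
For $1\le t<T$, binary expansion gives
$$
V_t=V_0+\sum_{y\in\mathcal D_t}D_y,\quad |\mathcal D_t|\le L,\quad \mathcal D_t\setminus\{t\}\subseteq\mathcal D_{t-1},\quad \sum_{y=1}^{T-1}w(y)=\frac{LT}2. \tag{2}
$$
The increment $D_t$ receives $w(t)\ell$ samples per pair. By the last identity in (2), all increments of an epoch together receive $\tilde{\mathcal O}(H)$ samples per pair.

To select a policy, the algorithm forms the vector
$$
W_t=V_t+\frac{\Phi_t-g_t}{100}. \tag{3}
$$
Here, with $\eta$ and $\sigma$ as in Line 3,
$$
\Phi_t=\frac\eta\sigma(V_0-\min V_0)^2+2(V_t-V_0)+\frac1L\sum_{y\in\mathcal D_t}\left[\frac{D_y^2}{w(y)\eta}+2(V_t-V_y)\right],
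$$
$$
g_t=\eta\Big(7H+4t+\frac1L\sum_{y=1}^tw(y)\Big).
$$
The potential $\Phi_t$ accounts for the optimism of the estimates. The scalar $g_t$ offsets the growth of this potential.

---

**Algorithm 1: Optimistic dyadic value iteration**

**Input:** accuracy $\epsilon\in(0,H)$ and failure probability $\delta\in(0,1)$.

1. Set $V\leftarrow0$ and $U\leftarrow0$, and let $\pi$ be arbitrary.
2. **For** $k=0,\dots,K-1$:
3. &emsp;Set $\eta\leftarrow2^{-k}$, $V_0\leftarrow V$, $\sigma\leftarrow\max\{1,\mathrm{sp}(V_0)\}$ and $n_k\leftarrow\lceil\sigma\iota_k/(c\eta)^2\rceil$.
4. &emsp;In the explicit model, set $\widehat R_0\leftarrow R(V_0)$. In the generative model, set $\widehat R_0\leftarrow r+\mathrm{Est}(V_0;c\eta/\sigma,c\eta,n_k)$.
5. &emsp;**For** $t=0,\dots,T-1$:
6. &emsp;&emsp;If $t\ge1$, set $\widehat R_t\leftarrow\widehat R_{t-w(t)}+\mathrm{Est}\big(D_t;\frac{c}{Lw(t)\eta},\frac{c\eta}L,w(t)\ell\big)$.
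7. &emsp;&emsp;For each $s$, choose $a_t(s)\in\arg\max_a\widehat R_t(s,a)$ and set $d_t(s)\leftarrow\min\{\gamma^t\eta,\max\{0,\widehat R_t(s,a_t(s))\}\}$.
8. &emsp;&emsp;Set $V_{t+1}\leftarrow V_t+d_t$.
9. &emsp;&emsp;For each $s$ with $W_t(s)+d_t(s)>U(s)$, set $U(s)\leftarrow W_t(s)+d_t(s)$ and $\pi(s)\leftarrow a_t(s)$.
10. &emsp;After the inner loop, set $V\leftarrow V_T-H\eta/4$.

**Output:** $V$ and $\pi$.

---

For any outcome of the samples, $0\le d_t\le\eta$. Consequently $0\le D_y\le w(y)\eta$ and $\Phi_t\ge0$.

## 5 Convergence Analysis of Optimistic Dyadic Value Iteration

We show that each epoch halves $\eta$ in the invariant
$$
R(V)\le\eta,\qquad V\le U,\qquad U\le r_\pi+\gamma P_\pi U. \tag{4}
$$
By (1), this invariant implies
$$
V^*-H\eta\le V\le U\le V^\pi\le V^*. \tag{5}
$$

### 5.1 Supporting Lemmas

The first lemma contains the only concentration argument that we need.

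**Lemma 1.** *Fix $f$, a pair $(s,a)$ and $\lambda,\xi>0$ with $\lambda\,\mathrm{sp}(f)\le1/2$. With probability at least $1-2e^{-n\lambda\xi}$, at this pair,*
$$
0\le\mathrm{Est}(f;\lambda,\xi,n)-\mathcal Lf\le4\lambda\Gamma(f)+2\xi. \tag{6}
$$
*Moreover, let $\mathcal E$ be the event that (6) holds at every pair in every call made by Algorithm 1. Then $\Pr(\mathcal E)\ge1-\delta$.*

The next three lemmas are deterministic. Each assumes that $\mathcal E$ holds and concerns an epoch that starts with (4).

**Lemma 2.** *We have $R(V_t)\le\widehat R_t$ for $0\le t<T$, and $R(V_t)\le\gamma^t\eta$ for $0\le t\le T$.*

Thus the upper bound on the true residual decays as fast as in exact value iteration. It remains to show that optimism does not push the iterates too high.

**Lemma 3.** *For $0\le t<T$, at every state-action pair,*
$$
\widehat R_t\le\tfrac{25}{26}\,R(W_t).
$$

In particular, an action that appears to improve $V_t$ truly improves $W_t$. Line 9 records these improvements in $U$ and $\pi$.

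**Lemma 4.** *At the end of the epoch, (4) holds with $\eta/2$ in place of $\eta$.*

### 5.2 Main Results

Throughout, Assumptions 1–3 are in force. Our first theorem answers Question 1.

**Theorem 1.** *In the explicit model, for any $\epsilon\in(0,H)$ and $\delta\in(0,1)$, Algorithm 1 returns a vector $V$ and a deterministic stationary policy $\pi$ such that*
$$
V^*-\epsilon\le V\le V^\pi\le V^* \tag{7}
$$
*with probability at least $1-\delta$. It computes $K=\lceil\log_2(H/\epsilon)\rceil$ exact products with $P$ and runs in time*
$$
\mathcal O\Big(\Big(\mathrm{nnz}(P)+mH\log^3(2H)\log\frac{2mHK}{\delta}\Big)K\Big).
$$

Our second theorem answers Question 2.

**Theorem 2.** *In the generative model, for any $\epsilon\in(0,H)$ and $\delta\in(0,1)$, Algorithm 1 satisfies (7) with probability at least $1-\delta$. It stores $\mathcal O(m\log(2H))$ numbers. Its sample size and running time are*
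$$
\mathcal O\Big(\frac{mH^3}{\epsilon^2}\log\frac{2m}\delta+mHK\log^3(2H)\log\frac{2mHK}\delta\Big)=\tilde{\mathcal O}\Big(\frac{mH^3}{\epsilon^2}\Big). \tag{8}
$$
*On the event $\mathcal E$, the factor $H^3$ in the first term can be replaced by $(1+\mathrm{sp}(V^*)+\epsilon)H^2$.*

In the *federated model*, each of $M$ agents has its own generative model for the same MDP. In a round, some agents send a message to a server, and the server replies to any of the agents.

**Corollary 1.** *In the federated model, (7) can be achieved with probability at least $1-\delta$ using $\tilde{\mathcal O}(m+mH^3/(M\epsilon^2))$ samples per agent. Each agent sends $\tilde{\mathcal O}(1)$ messages containing $\tilde{\mathcal O}(m)$ numbers in total. The number of rounds is $\tilde{\mathcal O}(1+\min\{M\epsilon^2/H^2,H\})$.*

For average reward, suppose that a scalar $\rho^*$ and a vector $h$ satisfy
$$
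\rho^*+h(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'|s,a)h(s')\Big\}\quad\text{for all }s.
$$
Such a pair exists in every weakly communicating MDP, and $\rho^*$ is the optimal average reward [14]. Put $\Sigma=\max\{1,\mathrm{sp}(h)\}$. In the next statement, $\tilde{\mathcal O}$ hides factors polylogarithmic in $m$, $\Sigma/\epsilon$ and $1/\delta$.

**Corollary 2.** *Let $\epsilon\in(0,1]$. Without knowing $\Sigma$, one can find a policy whose average reward is at least $\rho^*-\epsilon$ from every state. With probability at least $1-\delta$, the policy has this property and the cost is as follows.*

1. *In the explicit model, the time is $\tilde{\mathcal O}(\mathrm{nnz}(P)+m\Sigma/\epsilon)$.*
2. *In the federated model, each agent draws $\tilde{\mathcal O}(m+m\Sigma/(M\epsilon^2))$ samples and sends $\tilde{\mathcal O}(1)$ messages containing $\tilde{\mathcal O}(m)$ numbers in total. The number of rounds is $\tilde{\mathcal O}(1+\min\{M\epsilon,\Sigma/\epsilon\})$.*

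### 5.3 Discussion

**1) Running time in comparison with earlier planners:** Since $m\le\mathrm{nnz}(P)$, Theorem 1 is at least as good as every explicit-model bound in Table 1, up to logarithms. When $\mathrm{nnz}(P)=mH$, it improves the best of them from $mH^{3/2}$ to $mH$. The running time is nearly linear in the input once the average row has $H$ nonzero entries, where $H^2$ were needed before. We do not claim that the term $mH$ is necessary in the explicit model, and interior-point methods remain faster when $H$ is very large.

**2) Time and memory in comparison with model-based learning:** Every sample takes at least unit time. Hence (8) is optimal up to logarithms for time as well as for samples [3, 13]. When $\epsilon$ is a small constant multiple of $H$, we need $\tilde{\mathcal O}(mH)$ samples and time, against $\tilde{\mathcal O}(mH^2)$ in [10]. The model-based method of [13] has the same sample size as ours, but it stores an empirical model and still has to solve it.

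**3) Communication in comparison with federated Q-learning:** The sample-optimal method of [16] sends $\tilde{\mathcal O}(H)$ messages per agent. The matching lower bound in that paper concerns averaged Q-learning iterations and does not cover our protocol. For average reward, [9] estimates $\rho^*$ with $\tilde{\mathcal O}(m\Sigma^3/(M\epsilon^3))$ samples per agent in $\tilde{\mathcal O}(\Sigma/\epsilon)$ rounds. It uses $\tilde{\mathcal O}(m\Sigma^5/(M\epsilon^5))$ samples per agent to find a policy. Corollary 2 attains the minimax rate. Its number of rounds is polylogarithmic for $M\le1/\epsilon$, and we do not claim that this number is optimal for larger $M$.

**Table 1: Cost of finding an $\epsilon$-optimal policy, without logarithmic factors.**

| Approach | Explicit model: time | Generative model: time | Generative model: memory |
|---|---|---|---|
| Value iteration | $\mathrm{nnz}(P)H$ | – | – |
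| Variance reduction [17, 18] | $\mathrm{nnz}(P)+mH^3$ | $mH^3/\epsilon^2+mH^3$ | $m$ |
| Truncation [10] | $\mathrm{nnz}(P)+mH^2$ | $mH^3/\epsilon^2+mH^2$ | $m$ |
| Horizon reduction [11], applied to the empirical model of [13] when sampling | $\mathrm{nnz}(P)+\sqrt{\mathrm{nnz}(P)m}\,H$ | $mH^3/\epsilon^2+mH^{5/2}/\epsilon$ | up to $mH^3/\epsilon^2$ |
| **Algorithm 1** | $\mathrm{nnz}(P)+mH$ | $mH^3/\epsilon^2$ | $m$ |

## 6 Conclusion

We showed that $\tilde{\mathcal O}(H)$ sampled transitions and arithmetic operations per state-action pair suffice between two accurate Bellman evaluations. This gives a planner with running time $\tilde{\mathcal O}(\mathrm{nnz}(P)+mH)$. It also gives a model-free learner whose time and sample size are minimax optimal, up to logarithms, over the whole accuracy range. We have not optimized the constants or evaluated the method experimentally. The proof uses a residual bound that holds for all actions at once, so it does not extend directly to zero-sum stochastic games.

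## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

For $|x|\le1/2$,
$$
e^{-x-x^2}\le1-x,\qquad e^{x+x^2}\le1+x+4x^2 .
$$
The first inequality is $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. The second follows from $e^y\le1+y+y^2$ for $y\le1$, applied with $y=x+x^2$, because $y^2\le\frac94x^2$.

Let $X$ have the law of $X_1$, and put $Y=\frac1n\sum_i(X_i+\lambda X_i^2)$. Since $|\lambda X|\le1/2$, independence gives
$$
\mathbb Ee^{-n\lambda Y}\le e^{-n\lambda\mathbb EX},\qquad \mathbb Ee^{n\lambda Y}\le e^{n\lambda(\mathbb EX+4\lambda\mathbb EX^2)}.
$$
By Markov's inequality, with probability at least $1-2e^{-n\lambda\xi}$,
$$
-\xi\le Y-\mathbb EX\le4\lambda\mathbb EX^2+\xi .
$$
Now $\mathrm{Est}-\mathcal Lf=\gamma(Y-\mathbb EX)+\xi$ and $\Gamma(f)=\gamma\mathbb EX^2$. This proves (6).

In Algorithm 1, the arguments of each call are determined before its samples are drawn. The bound therefore applies conditionally on the past. In Line 4, $\lambda\,\mathrm{sp}(V_0)\le c$ and $n\lambda\xi\ge\iota_k$. In Line 6, $\lambda\,\mathrm{sp}(D_t)\le c/L$ and $n\lambda\xi=\ell c^2/L^2\ge\iota$. A union bound gives
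$$
\Pr(\mathcal E^c)\le2m\sum_{k=0}^{K-1}e^{-\iota_k}+2mTKe^{-\iota}\le\frac\delta2+\frac\delta2=\delta.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

By (2) and linearity,
$$
R(V_t)=R(V_0)+\sum_{y\in\mathcal D_t}\mathcal LD_y.
$$
Unrolling Line 6 expresses $\widehat R_t$ as $\widehat R_0$ plus the estimates of the same terms $\mathcal LD_y$. The lower bound in (6) then gives $\widehat R_t\ge R(V_t)$.

We prove the second claim by induction. It holds at $t=0$ by (4). Suppose that it holds at some $t<T$. Then $R(V_t)(s,a)$ is at most both $\gamma^t\eta$ and $\widehat R_t(s,a_t(s))$, so $R(V_t)(s,a)\le d_t(s)$. Therefore
$$
R(V_{t+1})(s,a)=R(V_t)(s,a)-d_t(s)+\gamma\sum_{s'}P(s'|s,a)d_t(s')\le\gamma^{t+1}\eta.\qquad\blacksquare
$$

### A.3 Proof of Lemma 3

Expanding the square shows that, at each pair $(s,a)$,
$$
\Gamma(f)=\mathcal L(f^2)-2f(s)\,\mathcal Lf-(1-\gamma)f(s)^2.
$$
Hence, if $0\le f\le u$ for a scalar $u$, and $-\mathcal Lf\le z$ for a nonnegative table $z$, then
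$$
\Gamma(f)\le\mathcal L(f^2)+2uz. \tag{9}
$$

For $0\le y\le t$, put $z_y=\eta-R(V_y)$. These tables are nonnegative by Lemma 2, and they satisfy
$$
z_y=z_t+\mathcal L(V_t-V_y). \tag{10}
$$

*Error of an increment.* Let $y\in\mathcal D_t$ and $u=w(y)\eta$. We have $0\le D_y\le u$. By Lemma 2,
$$
-\mathcal LD_y=R(V_{y-w(y)})-R(V_y)\le z_y.
$$
Applying (9) and then (10) gives
$$
\frac{\Gamma(D_y)}u\le\mathcal L\Big(\frac{D_y^2}u+2(V_t-V_y)\Big)+2z_t .
$$
This increment was estimated with $\lambda=c/(Lu)$ and $\xi=c\eta/L$. By (6), its estimate exceeds $\mathcal LD_y$ by at most
$$
\frac cL\left[4\mathcal L\Big(\frac{D_y^2}{w(y)\eta}+2(V_t-V_y)\Big)+8z_t+2\eta\right]. \tag{11}
$$

*Error of the reference table.* Let $F=V_0-\min V_0$, so that $0\le F\le\sigma$ and $\Gamma(F)=\Gamma(V_0)$. By (5) and $V^*\ge0$, we have $\min V_0\ge-H\eta$. Since $r\le1$,
$$
-\mathcal LF=r-R(V_0)-\frac{\min V_0}H\le1+z_0 .
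$$
Using (9), then $\eta z_0\le z_0$, and then (10), we obtain
$$
\frac\eta\sigma\Gamma(V_0)\le\mathcal L\Big(\frac\eta\sigma F^2\Big)+2\eta(1+z_0)\le\mathcal L\Big(\frac\eta\sigma F^2+2(V_t-V_0)\Big)+2z_t+2\eta .
$$
We also have $\widehat R_0-R(V_0)\le4(c\eta/\sigma)\Gamma(V_0)+2c\eta$. In the generative model this is (6), and in the explicit model the left side is zero. Thus
$$
\widehat R_0-R(V_0)\le c\left[4\mathcal L\Big(\frac\eta\sigma F^2+2(V_t-V_0)\Big)+8z_t+10\eta\right]. \tag{12}
$$

*Total error.* Add (12) to the bounds (11) for all $y\in\mathcal D_t$. The arguments of $\mathcal L$, with their weights, sum to $\Phi_t$. Since $|\mathcal D_t|\le L$ and $z_t\ge0$,
$$
\widehat R_t-R(V_t)\le c\,(4\mathcal L\Phi_t+16z_t+12\eta).
$$
Substituting $z_t=\eta-R(V_t)$ and $c=1/416$ gives
$$
\widehat R_t\le(1-16c)R(V_t)+4c\mathcal L\Phi_t+28c\eta=\frac{25}{26}\Big(R(V_t)+\frac{\mathcal L\Phi_t+7\eta}{100}\Big).
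$$
By (3), $R(W_t)=R(V_t)+(\mathcal L\Phi_t+g_t/H)/100$. The claim follows because $g_t/H\ge7\eta$. $\blacksquare$

### A.4 Proof of Lemma 4

Let $U_t$ and $\pi_t$ denote $U$ and $\pi$ at the start of inner step $t$. Let $U_T$ and $\pi_T$ denote their values after the inner loop. Line 9 gives $U_{t+1}=\max\{U_t,W_t+d_t\}$.

*The vector $W_t$ stays below $U_t$.* By (5), $-H\le V_0\le H$, so $\sigma\le2H$. Therefore $\Phi_0\le\eta\sigma\le g_0$, and $W_0\le V_0\le U_0$.

Now let $1\le t<T$, and compare $\Phi_t$ with $\Phi_{t-1}$ using (2).

- The term $2(V_t-V_0)$ grows by at most $2\eta$.
- The indices common to $\mathcal D_t$ and $\mathcal D_{t-1}$ contribute a total increase of at most $2\eta$.
- The only new index is $t$, and it contributes at most $w(t)\eta/L$.
- The terms that disappear are nonnegative.

It follows that $\Phi_t-\Phi_{t-1}\le g_t-g_{t-1}$. Hence
$$
W_t\le W_{t-1}+d_{t-1}\le U_t .
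$$

*The policy inequality is preserved.* Suppose that $U_t\le r_{\pi_t}+\gamma P_{\pi_t}U_t$. At a state that Line 9 does not change, the inequality persists because $U_{t+1}\ge U_t$.

Consider a state $s$ that Line 9 changes, and write $a=a_t(s)$. Then $d_t(s)>U_t(s)-W_t(s)\ge0$. By Line 7 and Lemma 3,
$$
0<d_t(s)\le\widehat R_t(s,a)\le\tfrac{25}{26}R(W_t)(s,a).
$$
In particular $R(W_t)(s,a)$ is positive, so $d_t(s)\le R(W_t)(s,a)$. Using $W_t\le U_t\le U_{t+1}$, we get
$$
\begin{aligned}
U_{t+1}(s)=W_t(s)+d_t(s)&\le r(s,a)+\gamma\sum_{s'}P(s'|s,a)W_t(s')\\
&\le r(s,a)+\gamma\sum_{s'}P(s'|s,a)U_{t+1}(s').
\end{aligned}
$$
Since $\pi_{t+1}(s)=a$, the third part of (4) holds throughout the epoch.

*The new reference vector.* By (2) and $T<4H$,
$$
g_{T-1}\le\eta\,(7H+4T+T/2)\le25H\eta .
$$
Together with $\Phi_{T-1}\ge0$, this yields
$$
V_T-\frac{H\eta}4\le V_T+\frac{\Phi_{T-1}-g_{T-1}}{100}=W_{T-1}+d_{T-1}\le U_T,
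$$
which is the second part of (4). Finally, Lemma 2 and $T\ge2H$ give
$$
R\Big(V_T-\frac{H\eta}4\Big)\le\gamma^T\eta+\frac\eta4\le\Big(e^{-2}+\frac14\Big)\eta\le\frac\eta2.\qquad\blacksquare
$$

## Appendix B: Proofs of the Theorems and Corollaries

### B.1 Proof of Theorems 1 and 2

*Correctness.* Since $0\le r\le1$, invariant (4) holds initially with $\eta=1$. On $\mathcal E$, Lemma 4 shows that it holds at termination with $\eta=2^{-K}\le\epsilon/H$. Then (5) gives (7). By Lemma 1, $\Pr(\mathcal E)\ge1-\delta$.

*Inner loops.* By (2), the number of samples per pair drawn in Line 6 over all epochs is
$$
J=K\ell LT/2=\mathcal O(KHL^3\iota).
$$
Each sample is processed in constant time. The rest of an inner step, including the computation of $W_t$, takes $\mathcal O(mL)$ time. The inner loops therefore take $\mathcal O(mJ)$ time in total.

*Memory.* At step $t$, it suffices to keep $V_y$ and $\widehat R_y$ for $y\in\mathcal D_t\cup\{0\}$, together with $\mathcal O(m)$ further numbers. These determine $\Phi_t$, because $y-w(y)\in\mathcal D_t\cup\{0\}$ whenever $y\in\mathcal D_t$. By (2), they also include every earlier index needed at step $t+1$. The working memory is thus $\mathcal O(mL)$.

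*Reference tables in the explicit model.* Each of the $K$ tables costs $\mathcal O(\mathrm{nnz}(P))$, as does the construction of the alias tables. This proves Theorem 1.

*Reference tables in the generative model.* Let $\sigma_k$ be the value of $\sigma$ in epoch $k$. For any outcome of the samples, epoch $j$ increases the span of $V$ by at most $\sum_t\gamma^t2^{-j}\le H2^{-j}$. Hence $\sigma_k\le2H$ always. On $\mathcal E$, (5) also gives $\sigma_k\le1+\mathrm{sp}(V^*)+H2^{-k}$.

Since $\iota_k=\ln(4m/\delta)+(K-k)\ln2$, we have
$$
\sum_{k<K}q^k\iota_k=\mathcal O\Big(q^K\log\frac{2m}\delta\Big)\qquad\text{for }q\in\{2,4\}.
$$
Moreover, $n_k=\mathcal O(\sigma_k4^k\iota_k)$ and $2^K<2H/\epsilon$. The two bounds on $\sigma_k$ therefore show that $N=\sum_kn_k$ satisfies
$$
N=\mathcal O\Big(\frac{H^3}{\epsilon^2}\log\frac{2m}\delta\Big)\ \text{ always},\qquad N=\mathcal O\Big(\frac{(1+\mathrm{sp}(V^*)+\epsilon)H^2}{\epsilon^2}\log\frac{2m}\delta\Big)\ \text{ on }\mathcal E. \tag{13}
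$$
The total sample size and time are $\mathcal O(m(N+J))$. The last equality in (8) holds because $H\le H^3/\epsilon^2$. This proves Theorem 2. $\blacksquare$

### B.2 Proof of Corollary 1

Fix $G\in\{1,\dots,M\}$. At any time, one *active* agent holds the state of Algorithm 1.

To execute Line 4, the active agent broadcasts $V_0$ and $k$ through the server. Every agent draws $\lceil n_k/M\rceil$ samples per pair and uploads its $m$ sums. The server adds these and sends the result to the active agent. This uses at least $n_k$ samples per pair, so Lemma 1 still applies.

The active agent draws the samples for Line 6 itself, in sweeps of one sample per pair. After $\lceil J/G\rceil$ such sweeps, it passes the state of the algorithm, including any partial sums, to an agent that has not yet been active. At most $\min\{G,J\}$ agents become active.

The correctness proof in B.1 is unchanged. The protocol has the following costs:

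- Each agent draws at most $m(N/M+K+\lceil J/G\rceil)$ samples.
- Each agent sends $\mathcal O(K)$ messages containing $\mathcal O(m(K+L))$ numbers in total.
- There are $\mathcal O(K+\min\{G,J\})$ rounds.

Take $G=\lceil M\epsilon^2/H^2\rceil$, and apply (13) and $J=\tilde{\mathcal O}(H)$. $\blacksquare$

### B.3 Proof of Corollary 2

Normalize $h$ so that $0\le h\le\Sigma$. For any horizon $H$, the vector $f=H\rho^*+h$ satisfies
$$
R(f)(s,a)=\big(r(s,a)+Ph(s,a)-h(s)-\rho^*\big)-\frac{Ph(s,a)}H,
$$
where $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. This expression is at most $0$ at every pair. It is at least $-\Sigma/H$ at the maximizing actions of the optimality equation. By (1), $f-\Sigma\le V^*\le f$, and so
$$
\mathrm{sp}(V^*)\le2\Sigma. \tag{14}
$$

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. Since $P_\pi^\infty P_\pi=P_\pi^\infty$, the average-reward vector of $\pi$ is
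$$
\rho^\pi=P_\pi^\infty r_\pi=P_\pi^\infty V^\pi/H.
$$
Thus $\rho^\pi\ge\min V^\pi/H$. Applying the same identity to a policy with average reward $\rho^*$ gives $\rho^*\le\max V^*/H$.

For $i=1,2,\dots$, run Algorithm 1 with $H=2^i$, accuracy $H\epsilon/4$ and failure probability $\delta2^{-i}$. Stop and return $\pi$ as soon as the output satisfies $\mathrm{sp}(V)\le3H\epsilon/4$. With probability at least $1-\delta$, the event $\mathcal E$ holds in every run. Assume that it does.

When the procedure stops, (7) gives
$$
\rho^*-\rho^\pi\le\frac{\max V+H\epsilon/4-\min V}H\le\epsilon .
$$
By (7) and (14), every run has $\mathrm{sp}(V)\le2\Sigma+H\epsilon/4$. The procedure therefore stops no later than the first run with $H\ge4\Sigma/\epsilon$. There are $\mathcal O(\log(2\Sigma/\epsilon))$ runs, and each has $H<8\Sigma/\epsilon$. Part 1 now follows from Theorem 1.

For Part 2, apply (13) with accuracy $H\epsilon/4$, together with (14). Each run has $N=\tilde{\mathcal O}(\Sigma/\epsilon^2)$ and $J=\tilde{\mathcal O}(\Sigma/\epsilon)$. Implement each run by the protocol of B.2 with $G=\lceil M\epsilon\rceil$, and sum the costs over the runs. $\blacksquare$
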